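# A geometric study of reactionless flapping: Hidden SO(4,3) symmetry and rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the wing motions of a flapping wing micro aerial vehicle (FWMAV) which carry no angular momentum relative to the torso. Two rigid wings, neither contained in a line through the joint, turn about a common ball joint. Their reactionless motions define a rank 3 distribution on $SO(3)\times SO(3)$. For mirror-image wings we find all its local infinitesimal symmetries. They form $\mathfrak{so}(4,3)$, $\mathfrak{so}(3)\oplus\mathbb R^2$ or $\mathfrak{so}(3)$ according as a wing has one, two or three distinct principal moments of inertia about the joint. Without the mirror assumption, we prove that the distribution is locally equivalent to Brockett's system $\dot z=x\times\dot x$ if and only if the two inertia tensors are isotropic and equal. The results are kinematic: aerodynamic forces and translation of the joint do not enter.

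## I. INTRODUCTION

A body which changes its shape generally turns as well, because its angular momentum is conserved. Geometric mechanics describes this effect by a connection, whose horizontal distribution consists of the motions with zero momentum [2], [4]. A symmetry of this distribution takes admissible motions to admissible motions. It need not preserve the Lagrangian, or even the division of the variables into position and shape.

Kadam, Gajbhiye and Banavar [1] model a FWMAV as a torso with two rigid wings, both hinged at the centre of mass of the torso. They reduce its Lagrangian by an $SO(2)$ symmetry, and propose controllability and a larger symmetry group as further topics. Since the wings share a joint, each can cancel the angular momentum of the other. We call such motions *reactionless* and ask whether they have symmetries other than the visible rotations.

Two bodies with zero total angular momentum are familiar from the falling cat [3], [4], [5], and Enos [6] proved controllability for two symmetric bodies. We know of no determination of the symmetry algebra for such a pair. The model for the question is the rolling of two balls, where the exceptional group $G_2$ appears at the ratio of radii $1:3$ [7]. Our distribution has growth vector $(3,6)$ at generic points. For this class the largest symmetry algebra is $\mathfrak{so}(4,3)$, of dimension 21 (Bryant [8]), and the next possible dimension is 11 (Kruglikov and The [9]). Agrachev and Nurowski [10] found a mechanical example with an 8-dimensional algebra.

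In this paper we compute the algebra for every pair of mirror-image wings other than needles (Theorem 1). The dimension is 21, 5 or 3. We also show that, among all pairs other than needles, only equal isotropic wings attain 21 (Theorem 2). Only for these wings can coordinates and inputs be chosen so that Brockett's area rule [11] is exact.

The isotropic case is an identification with the homogeneous model of [8], and the main work is to exclude hidden symmetries in the other cases. For this we continue a symmetry to complex configurations where the growth vector drops. Symmetries give first integrals of the abnormal extremals, which carry them across the singular set, and there they are easy to constrain. Abnormal extremals are an established tool in equivalence problems [10], [15]. Garcia [12] uses curves meeting a polar divisor in a similar way to prove that Killing fields of meromorphic connections are single-valued.

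Section II defines the constraint and computes its curvature. Section III determines the symmetries, and Section IV discusses what remains. The Appendix contains the quoted results and one explicit computation.

## II. REACTIONLESS FLAPPING

### A. Description

Each wing is a rigid body with mass density $\rho$ and second moment $\int XX^T\rho\,d^3X$ about the joint. We call a wing a *solid* if this matrix has rank 3 and a *plate* if it has rank 2. Needles, which have rank 1, are excluded. As in [1], the joint allows rotation about every axis. We ignore collisions.

All moments of inertia are taken about the joint. Mirror-image wings have the same principal moments, and this is the only property of them that we use. A wing is *isotropic* if its three moments are equal. An example is a thin uniform disc of radius $r$ on a massless axial stalk of length $r/2$.

### B. Configuration space

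The configuration space of the wings is $Q=SO(3)\times SO(3)$. For $i=1,2$ we use the following notation in the torso frame.

| Symbol | Meaning |
|---|---|
| $R_i,\ \omega_i$ | Orientation and angular velocity relative to the torso, $\hat\omega_i=\dot R_iR_i^T$ |
| $J_i$ | Second moment of the wing |
| $I_i=\operatorname{tr}J_i-J_i,\ B_i=I_i^{-1}$ | Inertia tensor and its inverse |
| $\theta_i=I_i\omega_i$ | Angular momentum, an $\mathbb R^3$-valued 1-form on $Q$ |
| $N_i=J_iI_i/\det I_i$ | Curvature matrix of the wing |
| $\theta,\ N,\ B$ | The sums $\theta_1+\theta_2$, $N_1+N_2$, $B_1+B_2$ |
| $\varepsilon_a,\ E_a(\varphi)$ | Standard basis vector, and rotation about it by $\varphi$ |
| $L_a$ | Left-invariant fields on $SO(3)$, with $[L_1,L_2]=L_3$ cyclically |

The reactionless motions are the curves tangent to
$$D=\ker\theta=\{I_1\omega_1+I_2\omega_2=0\}.\tag{1}$$
We identify $D_q$ with $\mathbb R^3$ through $m=\theta_1=-\theta_2$, and $T_qQ/D_q$ with $\mathbb R^3$ through $\theta$.

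If the torso has inertia $I_{\mathcal B}$ and angular velocity $\omega_{\mathcal B}$, the angular momentum of the vehicle relative to the joint is $(I_{\mathcal B}+I_1+I_2)\omega_{\mathcal B}+\theta$. Without external torques it is conserved when the joint is held fixed or the wings are balanced at it. The kinetic energy in [1] likewise has no coupling between translation and rotation. At zero momentum, (1) says exactly that the torso keeps its attitude.

### C. Curvature computation

**Lemma 1.** *We have $d\theta_i(V,W)=2N_i(\theta_i(V)\times\theta_i(W))$. Hence the Lie bracket induces the map*
$$F:\Lambda^2D\to TQ/D,\qquad F(m\wedge m')=-2N(m\times m').\tag{2}$$
*The matrix $N$ is positive definite unless both wings are plates and lie in one plane.*

*Proof.* Let $x=R_iX$ be the position of a particle, so that $\theta_i=\int x\times dx\,\rho\,d^3X$. If the wing has angular velocities $\omega,\omega'$ along $V,W$, then
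$$d\theta_i(V,W)=2\int(\omega\times x)\times(\omega'\times x)\,\rho\,d^3X=2J_i(\omega\times\omega').$$
Now use $B_im\times B_im'=I_i(m\times m')/\det I_i$.

If $J_i$ has eigenvalues $a_1,a_2,a_3$ with sum $\tau$, then $N_i$ has eigenvalues $a_j(\tau-a_j)/\det I_i$. These are positive for a solid. For a plate with unit normal $n_i$ we get $N_i=(1-n_in_i^T)/\tau$. ∎

We call a configuration *regular* if $\det N\ne0$. There $D+[D,D]=TQ$. The regular set is connected, since its complement is empty or of codimension 2.

*Remark.* The distribution $D$ is nowhere tangent to the set of coplanar configurations. By Chow's theorem, any two configurations are therefore joined by a reactionless motion.

## III. GROUP ACTIONS AND THE SYMMETRY ALGEBRA

A *symmetry* is a vector field $X$ with $[X,D]\subset D$. Let $\mathfrak g$ be the Lie algebra of germs of symmetries at a regular configuration. By Appendix A it does not depend on that configuration. It contains the algebra $\mathfrak r\cong\mathfrak{so}(3)$ of common rotations $(R_1,R_2)\mapsto(GR_1,GR_2)$. It also contains the spin of a wing about any axis of rotational symmetry of its inertia tensor.

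**Theorem 1.** *Let the two wings be solids or plates with the same principal moments about the joint.*

1. *If the three moments are equal, then $\mathfrak g\cong\mathfrak{so}(4,3)$.*
2. *If exactly two are equal, then $\mathfrak g=\mathfrak r\oplus\mathbb R^2$, where $\mathbb R^2$ spins the wings about their axes.*
3. *If the three moments are distinct, then $\mathfrak g=\mathfrak r$.*

Parts 1 and 2 are proved in Subsections A and B, and part 3 in Subsections C–E. We use matching principal frames in the two wings.

### A. Isotropic wings

Represent $R_i$ by a unit quaternion $q_i$, so that $\dot q_i=\frac12\omega_iq_i$. Define an isometric embedding of the imaginary quaternions by
$$\Phi:\mathbb R^3\to\mathbb H,\qquad \Phi y=\bar q_1\,y\,q_2 .$$
The graphs of isometric embeddings are exactly the null 3-planes of the form $|h|^2-|y|^2$ on $\mathbb R^3\oplus\mathbb H$. Thus $(q_1,q_2)\mapsto P=\operatorname{graph}\Phi$ is a double cover of the manifold $M$ of null 3-planes. Differentiation gives
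$$\dot\Phi y=\tfrac12\bar q_1(y\omega_2-\omega_1y)q_2,\qquad
\langle\dot\Phi y,\Phi y'\rangle=\tfrac12\big(y\times(\omega_1+\omega_2)\big)\cdot y'.$$
So (1) holds exactly when the derivative of each curve of vectors in $P(t)$ is orthogonal to $P(t)$. This condition is invariant under $O(4,3)$. Hence $\mathfrak g$ contains $\mathfrak{so}(4,3)$, and equality follows from $\dim\mathfrak g\le21$. ∎

*Remark.* Nine of these symmetries are visible. A boost $y\mapsto(c\cdot y)h$, with $c\in\mathbb R^3$ and $h\in\mathbb H$, gives the field
$$\omega_1=\mathbf z\times c+z_0c,\qquad\omega_2=\mathbf z\times c-z_0c,\qquad z_0+\mathbf z=q_1h\bar q_2 .$$
These fields span the other twelve dimensions. They change sign when one wing makes a full turn.

### B. Axisymmetric wings

Scale the moments to $(1,p,p)$, where $p\ge\frac12$ and $p\neq1$. Use coordinates of the kind employed for the falling cat [4], [5]:
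$$R_{1,2}=G\,E_3(\pm\varphi)\,E_1(-\alpha\mp\beta),\qquad 0<\varphi<\pi/2 .$$
Write $c=\cos\varphi$, $s=\sin\varphi$, $\hat\Omega=G^T\dot G$ and
$$U=p/c+(1-p)c,\qquad V=p/s+(1-p)s .$$
Then $G^T\theta=2\big(c(U\Omega_1-\dot\alpha),\ s(V\Omega_2-\dot\beta),\ p\Omega_3\big)$. So $D$ is spanned by
$$\partial_\varphi,\qquad T_1=U\partial_\alpha+L_1,\qquad T_2=V\partial_\beta+L_2 .$$
Their brackets are $U'\partial_\alpha$, $V'\partial_\beta$ and $L_3$, where a prime denotes $\partial_\varphi$. Since $p\ge\frac12$, neither $U'$ nor $V'$ vanishes. By Appendix A, a symmetry extends to the simply connected space $SU(2)\times(0,\pi/2)\times\mathbb R^2$. Write it as
$$X=g_1\partial_\alpha+g_2\partial_\beta+fL_3+h_0\partial_\varphi+h_1T_1+h_2T_2 .$$
The condition $[X,D]\subset D$ gives $f'=0$, $h_1=T_2f$, $h_2=-T_1f$ and
$$g_2'=V'T_1f,\quad T_1g_2=-Vf,\qquad g_1'=-U'T_2f,\quad T_2g_1=Uf,\tag{3}$$
$$h_0=T_1g_1/U'=T_2g_2/V'.\tag{4}$$

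Differentiating the second equation of (3) in $\varphi$ gives $U'\partial_\alpha g_2=-V'(1+T_1^2)f$. Applying $T_1$ gives
$$\frac{VU'}{V'}\,\partial_\alpha f=(T_1+T_1^3)f .$$
If $\partial_\alpha f\neq0$ somewhere, then $VU'/V'$ is a polynomial of degree at most 3 in $U$, for complex as well as real $\varphi$. However,
$$\frac{VU'}{V'}=-\frac{s^2\,\big(p+(1-p)s^2\big)\big(p-(1-p)c^2\big)}{c^3\,\big(p-(1-p)s^2\big)} .$$
For $p>\frac12$ this has a pole at $s^2=p/(1-p)$, where the numerator equals $2p(3p-1)s^2\neq0$ and $U$ is finite. For $p=\frac12$ it has a pole of order 5 at $c=0$, where $U$ has a simple pole. Hence $\partial_\alpha f=0$, and in the same way $\partial_\beta f=0$.

Now (3) gives $g_1=-UL_2f+k_1$ and $g_2=VL_1f+k_2$, with $k_1,k_2$ independent of $\varphi$. Since $1,U,V$ are linearly independent, it also gives
$$L_1^2f=L_2^2f=-f,\qquad \partial_\beta k_1=L_2k_1=\partial_\alpha k_2=L_1k_2=0 .$$
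Equation (4) becomes
$$\frac{U(\partial_\alpha k_1-L_1L_2f)+L_1k_1}{U'}=\frac{V(\partial_\beta k_2+L_2L_1f)+L_2k_2}{V'} .$$
The functions $U/U'$, $1/U'$, $V/V'$, $1/V'$ are linearly independent. Indeed, parity under $\varphi\mapsto-\varphi$ and $\varphi\mapsto\pi-\varphi$ separates the second and the fourth from the rest. At $\varphi=0$ the first has a pole and the third has a zero.

Thus all four coefficients vanish, so $k_1=k_1(\alpha)$ and $k_2=k_2(\beta)$. Averaging $\partial_\alpha k_1=L_1L_2f$ and $\partial_\beta k_2=-L_2L_1f$ over $SU(2)$ shows that $k_1,k_2$ are constant. Then $L_1L_2f=L_2L_1f=0$, and hence
$$L_3f=0,\qquad(L_1^2+L_2^2+L_3^2)f=-2f .$$
So $f$ is a spherical harmonic of degree one. Since $f,k_1,k_2$ determine $X$, we have $\dim\mathfrak g\le5$. The visible symmetries attain this bound. ∎

### C. Continuation to singular configurations

This subsection applies to any two wings. All our formulas extend holomorphically to $Q_{\mathbb C}=SO(3,\mathbb C)^2$, with a complex bilinear dot product. Let
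$$\Sigma=\{\det N=0\}\subset Q_{\mathbb C}.$$
Its complement is connected, so $\mathfrak g_{\mathbb C}=\mathfrak g\otimes\mathbb C$ can be continued to any point outside $\Sigma$. We call $q\in\Sigma$ *transversal* if $d(\det N)$ does not vanish on the subspace $\operatorname{im}N\subset D_q$. At such a point $\Sigma$ is smooth and $N$ has rank 2.

On $Q_{\mathbb C}\times\mathbb C^3$, with fibre coordinate $\mu$, put $\lambda=\mu\cdot\theta$. The abnormal extremals are trajectories of the holomorphic field $Y$ given by
$$\dot q\in D,\qquad m=N\mu,\qquad\dot\mu=2m\times N_1\mu .\tag{5}$$
By Lemma 1,
$$\iota_Yd\lambda=(\dot\mu+2N_1\mu\times m)\cdot\theta_1+(\dot\mu-2N_2\mu\times m)\cdot\theta_2=0 .$$

A symmetry satisfies $\mathcal L_X\theta=A\theta$ for a matrix function $A$. Its lift $\tilde X$, defined by $\dot\mu=-A^T\mu$, preserves $\lambda$. Putting $f=\theta(X)$ and $H=\mu\cdot f$, we get
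$$dH=-\iota_{\tilde X}d\lambda,\qquad YH=0 .\tag{6}$$
Evaluating $\mathcal L_X\theta$ on $m\in D$ also gives
$$2N(\theta_1(X)\times m)=2N_2(f\times m)-df(m).\tag{7}$$
Where $N$ has rank at least 2, this determines $X$ holomorphically from $f$.

**Lemma 2.** *Let $W\subset Q_{\mathbb C}$ be a coordinate ball. Suppose that all points of $\Sigma\cap W$ are transversal, apart from an analytic subset of codimension at least 2 in $W$. Then every germ of a holomorphic symmetry at a point of $W\setminus\Sigma$ extends holomorphically to $W$.*

*Proof.* Let $q$ be transversal. Choose a basis $\mu_1,\mu_2,\mu_3$ of $\mathbb C^3$ such that each $N\mu_a$ is transverse to $\Sigma$. Near $(q,\mu_a)$ there is a coordinate box $(t,w)$ in which $Y=\partial_t$ and $\Sigma\times\mathbb C^3=\{t=0\}$.

Continue $X$ around $\Sigma$. By (6), the resulting function $H$ on the universal cover of $\{t\ne0\}$ depends only on $w$. It is therefore single-valued and holomorphic across $t=0$. So each $\mu_a\cdot f$ extends across $q$, and by (7) so does $X$.

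The complement of the exceptional subset in $W$ is simply connected, so $X$ is single-valued there. Hartogs' theorem extends it to $W$. ∎

**Lemma 3.** *Let $X$ be a holomorphic symmetry on a ball $W$, vanishing on a submanifold $Z$ along which $TZ+D=TQ_{\mathbb C}$. Suppose that the trajectories of (5) which start over $Z$ and stay over $W$ cover an open subset of $W$. Then $X=0$.*

*Proof.* The flow of $X$ fixes $Z$, so $A\theta$ vanishes on $TZ$. Hence $A=0$ on $Z$, and $\tilde X$ and $dH$ vanish over $Z$. Since $dH$ is invariant under $Y$, it vanishes along the trajectories. So $f=\partial H/\partial\mu$ vanishes on an open set, and (7) gives $X=0$. ∎

### D. Plates

Consider first any two plates, with $N_i=c_i(1-n_in_i^T)$. For $\gamma=n_1\cdot n_2$ we have
$$\det N=c_1c_2(c_1+c_2)(1-\gamma^2),\qquad d\gamma(m)=Bm\cdot(n_1\times n_2).$$
Work near a real point of $Z=\{n_1=n_2\}$. There $\Sigma=\{\gamma=1\}$, and its singular locus is $Z$, which has codimension 2 in $Q_{\mathbb C}$.

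On $\Sigma$ the plane $\Pi=\operatorname{im}N=(c_1n_1+c_2n_2)^\perp$ contains $n_1\times n_2$. The form $B$ is nondegenerate on $\Pi$, because it is positive definite at the real point. Hence all points of $\Sigma\setminus Z$ are transversal. By Lemma 2 every $X\in\mathfrak g_{\mathbb C}$ extends across $Z$. Its flow preserves $\det N$ up to a nonzero factor, so $X$ is tangent to $Z$.

Now let both plates have second moments $(a_1,a_2,0)$ with $a_1\ne a_2$. Parametrize $Z$ near $\varphi=0$ by $R_{1,2}=GE_3(\pm\varphi)$, and express vectors in the frame $G$. Then $\Pi=\langle\varepsilon_1,\varepsilon_2\rangle$, and on $\Pi$
$$I_1+I_2=\operatorname{diag}(p_1,p_2),\qquad B=\frac{\operatorname{diag}(p_2,p_1)}{a_1a_2},\qquad p_{1,2}=a_1+a_2\mp(a_1-a_2)\cos2\varphi .$$
The flow of $X$ preserves the following objects along $Z$.

- The line $D\cap TZ$. It is spanned by $\partial_\varphi$, which has $m$ parallel to $\varepsilon_3$.
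- The plane $\Pi$, because $\Lambda^2\Pi=\ker F$.
- The Hessian of $\det N$, up to a factor. On $\Pi$ it is proportional to $Bm\cdot Bm$, hence to $p_2^2m_1^2+p_1^2m_2^2$.

Bracketing with $\partial_\varphi$ maps $\Pi$ onto the plane $\langle L_1,L_2\rangle$ in $TQ_{\mathbb C}/D=TZ/\langle\partial_\varphi\rangle$. By (2) and $\theta(L_a)=p_a\varepsilon_a$, the Hessian becomes a multiple of $\operatorname{diag}(p_1^4,p_2^4)$ in the basis $L_1,L_2$.

It follows that $X|_Z=\bar X+h\partial_\varphi$, where $\bar X$ is a field in $G$ alone, and that $[\bar X,L_a]=s_{a1}L_1+s_{a2}L_2$ for $a=1,2$. Invariance of the Hessian up to a factor means
$$s_{12}p_2^4+s_{21}p_1^4=0,\qquad s_{11}-s_{22}=2h\,\big(\log(p_1/p_2)\big)' .$$
The $s_{ab}$ do not depend on $\varphi$, and $p_1/p_2$ is not constant. So $s_{12}=s_{21}=0$. Setting $\varphi=0$ gives $s_{11}=s_{22}=:s$, and then $h=0$.

Applying $\operatorname{ad}\bar X$ to $[L_1,L_2]=L_3$ gives
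$$[\bar X,L_3]=2sL_3-(L_2s)L_1+(L_1s)L_2 .$$
Apply it next to $[L_3,L_1]=L_2$. The $L_3$ component gives $3L_1s=0$, and the $L_2$ component gives $2s=L_1^2s$. So $s=0$, and $\bar X$ commutes with every $L_a$.

After subtracting an element of $\mathfrak r_{\mathbb C}$, we may therefore assume $X|_Z=0$. The trajectories of (5) leave $Z$ with velocities filling $\Pi$, which is a complement of $TZ$. They cover a neighbourhood, and Lemma 3 gives $X=0$. ∎

### E. Solids with three distinct moments

Let $J=\operatorname{diag}(a_1,a_2,a_3)$ and $I$ be the tensors of a wing in its own frame, scaled so that $\det I=1$. The $a_i$ are positive and distinct. The eigenvalues $\nu_i$ of $JI$ are also distinct, since $\nu_j-\nu_k=a_i(a_j-a_k)$ for $\{i,j,k\}=\{1,2,3\}$.

*Step 1: a configuration where $N$ has rank one.* Appendix B constructs $e\in\mathbb C^3$, with no zero component, such that
$$e\cdot e=1,\qquad e\cdot JIe=e\cdot(JI)^{-1}e=0 .\tag{8}$$
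Put $u=(JI)^{-1}e$, $v=e\times u$ and $z=JIe\times e$. Appendix B also shows that the five numbers
$$e\cdot Ie,\quad e\cdot I^{-1}e,\quad e\cdot J^{-2}e-(e\cdot J^{-1}e)^2,\quad z\cdot I^{-1}v,\quad v\cdot I^{-1}v\tag{9}$$
are nonzero.

Let $\sigma=2ee^T-1$ be the half-turn about $e$, and let $q=(1,\sigma)$. For an invertible symmetric matrix $T$, the sum $T+\sigma T\sigma$ is twice the block diagonal part of $T$ on $\mathbb Ce\oplus e^\perp$. Its determinant is
$$8\det T\,(e\cdot Te)(e\cdot T^{-1}e).$$
By (9), both $I_1+I_2$ and $B$ are invertible at $q$.

At $q$ we have $N_1=JI$, and (8) gives $Ne=Nu=0$. Since $\operatorname{tr}N>0$, the matrix $N$ is a nonzero multiple of $vv^T$, and $v\cdot v\neq0$. Its kernel is $K=\langle e,u\rangle=v^\perp$.

*Step 2: the singular set near $q$.* Let $S_m$ be the derivative of $N$ in the direction $m\in D_q$, restricted to $K$ as a symmetric form. Using $\dot N_i=[\hat\omega_i,N_i]$ and $N_2\mu=-N_1\mu$ on $K$, we get for $\mu=xe+yu$
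$$S_m(\mu,\mu)=2Bm\cdot(N_1\mu\times\mu)=2Bm\cdot\big(x^2z+xy\,N_1e\times u+y^2v\big).$$
The vectors $e,N_1e,u$ are independent by the Vandermonde determinant. Hence $z,v$ span $e^\perp$, and $N_1e\times u$ is a nonzero multiple of $e$. Therefore $m\mapsto S_m$ is an isomorphism onto the symmetric forms on $K$. Moreover
$$S_v(\mu,\mu)=4(z\cdot I^{-1}v)\,x^2+4(v\cdot I^{-1}v)\,y^2$$
is nondegenerate by (9).

Near $q$, write $N$ in blocks on $K\oplus\mathbb Cv$, and let $S$ be the Schur complement of its $v$-entry. Then $dS_q(m)=S_m$, so the three entries of $S$ are part of a coordinate system. The set $O=\{S=0\}$, on which $N$ has rank one, is 3-dimensional. It therefore coincides near $q$ with the orbit of $q$ under common rotations. It is complementary to $D$ because $I_1+I_2$ is invertible.

In these coordinates $\Sigma=\{\det S=0\}$ is the product of $O$ with an irreducible quadratic cone. On $\Sigma$, the derivative of $\det N$ along $Nv\in D$ is a nonvanishing multiple of
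$$\operatorname{tr}\big(\operatorname{adj}S\cdot dS(Nv)\big).$$
This function is not identically zero on $\Sigma$, because $dS(Nv)\ne0$ at $q$ and forms of rank one span all symmetric forms. So Lemma 2 applies. Every $X\in\mathfrak g_{\mathbb C}$ extends to a neighbourhood of $q$ and is tangent to $O$.

*Step 3: $X$ agrees on $O$ with a rotation.* Consider a local automorphism of $D$ which fixes $q$ and is close to the identity. Let it act by $a$ on $D_q$, by $b'$ on $\ker F\cong K$, and contragrediently by $b$ on the annihilator of $\operatorname{im}F$, which is also $K$. Since $\ker F=v\wedge D_q$, the map $a$ preserves $\mathbb Cv$. For the same reason, $b'$ is conjugate to a multiple of the map induced by $a$ on $D_q/\mathbb Cv$.

The derivative of a bundle map, taken from its kernel to its cokernel, is independent of trivializations. Hence
$$S_{am}(b'\kappa,b\mu)=S_m(\kappa,\mu)\qquad(\kappa,\mu\in K).\tag{10}$$
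All symmetric forms occur here, so symmetry of the right side forces $b'$ to be a multiple of $b$. Thus $a$ is a multiple of the action of $b$ on symmetric forms.

In particular $b$ preserves $S_v$ up to a factor, and so preserves its two null lines. Let $r$ be the ratio of the eigenvalues of $b$ on these lines. The eigenvalues of $a$ on $D_q/\mathbb Cv$ have ratio $r^2$, while those of $b'$ have ratio $r$. So $r^2=r^{\pm1}$, and near the identity this forces $r=1$.

Hence $b$ is scalar and $a$ is a scalar $\chi$. By (2) and (10), the automorphism acts by $\chi^2$ on $\operatorname{im}F$ and by $\chi^3$ on $\operatorname{coker}F$.

Identify $T_qO$ with $\mathfrak r_{\mathbb C}=\mathbb C^3$. The covectors $\mu\cdot\theta$, $\mu\in K$, restrict to the plane
$$(I_1+I_2)K=\big\langle e,\ J^{-1}e-(e\cdot J^{-1}e)e\big\rangle .$$
By (9) the dot product is nondegenerate on this plane. So $O$ has a rotation-invariant coframe $\eta^1,\eta^2,\eta^3$, with $d\eta^1=\eta^2\wedge\eta^3$ cyclically, in which $\eta^1,\eta^2$ span the plane.

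Let $\psi$ be the flow of $X$ for a small time. At each point of $O$ we may compose $\psi$ with rotations to obtain an automorphism fixing $q$. So for some function $\chi$ on $O$,
$$\psi^*\eta^1=\chi^3\eta^1,\qquad\psi^*\eta^2=\chi^3\eta^2,\qquad\psi^*\eta^3\equiv\chi^2\eta^3\pmod{\eta^1,\eta^2}.$$
The identity $\eta^1\wedge d\eta^1=\eta^1\wedge\eta^2\wedge\eta^3$ gives $\chi^6=\chi^8$, so $\chi=1$. Then $\psi$ preserves $\eta^1,\eta^2$ and their differentials, and hence $\eta^3$. So $X|_O$ belongs to $\mathfrak r_{\mathbb C}$, and we may assume that $X|_O=0$.

*Step 4: $X=0$.* Start (5) at $(q,v+\kappa)$ with $\kappa\in K$. The initial velocity $m_0=Nv$ is independent of $\kappa$ and is a nonzero multiple of $v$. Modulo $v$, the initial acceleration
$$\dot m=\dot N(v+\kappa)+N\dot\mu$$
is an affine function of $\kappa$ with invertible linear part $S_{m_0}$.

The projection $(R_1,R_2)\mapsto R_1^{-1}R_2$ is an isomorphism on $D_q$. In suitable coordinates in $\mathbb C\times\mathbb C^2$, the projected trajectories are therefore
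$$\big(t+O(t^2),\ t^2(\Lambda\kappa+\kappa_0)+O(t^3)\big),\qquad\det\Lambda\neq0 .$$
Their Jacobian in $(t,\kappa)$ is $t^4\det\Lambda+O(t^5)$. Together with their rotated copies, the trajectories thus cover an open set. Lemma 3 gives $X=0$, which completes the proof of Theorem 1. ∎

### F. Unequal wings

**Theorem 2.** *Let each wing be an arbitrary solid or plate. The following are equivalent.*

1. *$\dim\mathfrak g=21$.*
2. *Near some configuration there are coordinates $(x,z)\in\mathbb R^3\times\mathbb R^3$ in which (1) reads $\dot z=x\times\dot x$.*
3. *Both wings are isotropic and have the same moment of inertia.*

*Proof.* Statements 1 and 2 are equivalent by Appendix A, and 3 implies 1 by Theorem 1. Assume 1, so that $\mathfrak g\cong\mathfrak{so}(4,3)$.

Suppose first that neither wing is isotropic. We claim that $\Sigma$ has a transversal point. For two plates this was shown in Subsection D. Otherwise choose principal frames in which the first two eigenvalues of each $N_i$ differ. Then
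$$\det N=c_0+c_1\cos2\varphi\quad\text{at }(1,E_3(\varphi)),\qquad c_1\neq0 .$$
Positivity for real $\varphi$ gives $c_0>|c_1|$, so the complex zeros are simple. The direction $m=\varepsilon_3$ lies in $\operatorname{im}N$ and changes the relative angle $\varphi$ at a nonzero rate. This proves the claim.

By Lemma 2, $\mathfrak g_{\mathbb C}$ extends to such a point $q$ and is tangent to $\Sigma$. The subalgebra $\mathfrak b$ of fields vanishing at $q$ has dimension at least $21-5=16$. With $\Pi=\operatorname{im}N$ and $l=\Pi\cap T_q\Sigma$, it preserves the complete flag
$$l\subset\Pi\subset D_q\subset D_q+F(l\wedge D_q)\subset D_q+\operatorname{im}F\subset T_qQ_{\mathbb C}.$$
The fields in $\mathfrak b$ with zero linear part form a nilpotent ideal, since brackets raise their order of vanishing. So $\mathfrak b$ is solvable. This is impossible, because a Borel subalgebra of $\mathfrak{so}(7,\mathbb C)$ has dimension 12.

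Hence one wing is isotropic, say $I_2=s\cdot1$. Consider the action of $\mathfrak{so}(3)^3$ by
$$R_i\mapsto e^{t\hat x_0}R_i\,e^{-t\hat x_i}.$$
The subalgebra $\mathfrak h=\{x_1=0\}$ is transitive and preserves $D$. Its elements which are tangent to $D$ at $(1,1)$ form the graph
$$x_2=(1+I_1/s)\,x_0 .\tag{11}$$

A local equivalence with the model $M$ of Subsection A embeds $\mathfrak h$ in $\mathfrak{so}(4,3)$. After conjugation, its image lies in the maximal compact subalgebra. This is $\mathfrak{so}(3)^3$ acting as above, and its isotropy algebras are the conjugates of the diagonal. The group of $\mathfrak h$ is compact and has an open orbit, so it is transitive on $M$ with discrete stabilizers.

A subalgebra of $\mathfrak{so}(3)^3$ isomorphic to $\mathfrak{so}(3)^2$ is either a sum of two factors, or the sum of one factor and the graph of an isomorphism between the other two. The second kind contains a conjugate of the diagonal and is excluded. So the image of $\mathfrak h$ is a sum of two factors. It is an ideal, and we may move the base point of $M$ to $(1,1)$.

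There the constraint reads $2x_0=x_1+x_2$. On a sum of two factors this is the graph of multiplication by $-1$, $2$ or $\frac12$. Automorphisms of $\mathfrak{so}(3)$ are orthogonal, so the singular values of the matrix in (11) all equal one of $1,2,\frac12$. They exceed 1, and hence $I_1=s\cdot1$. ∎

**Corollary.** *For an open dense set of pairs of solid wings, $\mathfrak g=\mathfrak r$.*

*Proof.* The coframe of Appendix A depends analytically on the two second moments, which range over a connected set. By Theorem 1, some $18\times18$ minor of the differentials of its invariants is not identically zero. It is then not identically zero for an open dense set of parameters, and for these $\dim\mathfrak g\le21-18=3$. ∎

## IV. CONCLUSIONS and FUTURE WORK

Mirror-image solids or plates have hidden symmetries only when they are isotropic about the joint. In that case the symmetry is the largest that a $(3,6)$ distribution can have, and local planning of reactionless motions reduces exactly to Brockett's system.

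Needles, excluded above, lead back to the rolling balls. Lock two needles of moment $w$ into a straight spar with direction $x$, on an isotropic torso of moment $s$. Zero momentum means $s\omega+2w\,x\times\dot x=0$ in the inertial frame. Composing the torso attitude with the half-turn about $x$ changes this to $\omega=(2+2w/s)\,x\times\dot x$. This is rolling with ratio of radii $1+2w/s$ [7, Proposition 1], so the ratio 3, and with it $G_2$, occurs when $w=s$.

Three problems are left open. The first is the exact algebra for every unequal pair; outside the case of Theorem 2 its dimension is at most 11 by [9]. The second is free flight with unbalanced wings, where recoil of the joint adds a term to (1). The third is the rank 6 zero-momentum distribution of the whole vehicle on $SO(3)^3$.

## APPENDIX

### A. Distributions with growth vector (3,6)

Let $D$ be an analytic rank 3 distribution on a connected 6-manifold, with $D+[D,D]$ equal to the tangent bundle. We use the following results.

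1. There is a canonical Cartan connection, in particular a coframe, on a 21-dimensional bundle over the manifold. Its infinitesimal automorphisms are the symmetries of $D$. The construction uses only differentiation and linear algebra, so it applies also to holomorphic distributions and analytic families [8], [9].
2. The local symmetry algebra has dimension at most 21. Equality holds exactly when $D$ is locally equivalent to $dz=x\times dx$, and the algebra is then $\mathfrak{so}(4,3)$ [8, Section 3], [9, Proposition 2.3.2].
3. Germs of infinitesimal automorphisms of an analytic coframe are analytic and continue uniquely along every path [13]. Hence so do germs of symmetries of $D$, and holomorphic germs remain holomorphic.
4. The dimension of the algebra of these germs is the dimension of the bundle minus the generic rank of the invariants of the coframe. The invariants are its structure functions and their iterated coframe derivatives [14].

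### B. Explicit computation of (8) and (9)

Let $\tau,s_2,s_3>0$ be the elementary symmetric functions of $a_1,a_2,a_3$, so that $\nu_i=a_i(\tau-a_i)$. Put
$$\ell(x)=s_2x+s_3,\qquad w_i=\prod_{j\ne i}(a_i-a_j)^{-1},\qquad[g]=\sum_iw_i\,g(a_i).$$
Thus $[g]$ is the second divided difference of $g$, which is positive when $g$ is strictly convex on $(0,\tau)$. We have
$$[x^{-1}]=1/s_3,\quad[1]=[x]=0,\quad[x^2]=1,\quad[x^3]=\tau,$$
$$[x^4]=\tau^2-s_2,\qquad[x^5]=\tau^3-2\tau s_2+s_3 .$$

Choose $e$ with $e_i^2=-w_i\nu_i\ell(a_i)/s_3\neq0$. Then
$$e\cdot g(J)e=-[x(\tau-x)\,\ell\,g]/s_3 .$$
Substitution gives (8), together with
$$e\cdot Ie=\frac{s_2^2+\tau s_3}{s_3},\qquad e\cdot I^{-1}e=-\frac{s_2}{s_3},\qquad e\cdot J^{-1}e=\frac{s_2}{s_3},\qquad e\cdot J^{-2}e=-\frac{\tau}{s_3}.$$
So the first three numbers in (9) are nonzero.

For cyclic $(i,j,k)$ we have $z_i=e_je_k\,a_i(a_j-a_k)$ and $v_i=\nu_iz_i/(\nu_1\nu_2\nu_3)$. Since $(a_j-a_k)^2/w_i^2$ does not depend on $i$,
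$$z_i^2=C\,\frac{w_i\,a_i^2}{\nu_i\,\ell(a_i)}$$
for a constant $C\ne0$. With $r=s_3/s_2$, the last two numbers in (9) are therefore nonzero multiples of $[g_1]$ and $[g_2]$, where
$$g_1=\frac{x^2}{(\tau-x)(x+r)}=-1+\frac1{\tau+r}\Big(\frac{\tau^2}{\tau-x}+\frac{r^2}{x+r}\Big),\qquad g_2=\frac{x^3}{x+r}.$$
The partial fractions show that $g_1$ is strictly convex on $(0,\tau)$, and $g_2''=2-2r^3/(x+r)^3>0$ there. Hence both numbers are nonzero.
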